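# How much data must agents share? Optimal finite-sample rates for forward-backward methods with local datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the accuracy of data-driven forward-backward (FB) splitting when each block of the unknown operator is averaged over its own dataset. Each of $N$ agents holds $s$ samples, the datasets overlap arbitrarily, and every sampled forward step is a $\tau$-contraction. The overlaps matter through one explicit number $\Gamma\in[1,\sqrt N]$, equal to $1$ for a common dataset and to $\sqrt N$ for disjoint ones. The best dimension-free error is of order $s^{-\alpha}$, where
$$\alpha=\min\Big\{\frac12,\ \frac{\ln(1/\tau)}{\ln\Gamma}\Big\}.$$
FB attains this rate when stopped after $O(\ln s)$ iterations. No randomized method that queries the empirical operator does better, whatever its number of queries. We also find the worst-case error of FB as a function of the iteration count, and apply the results to stochastic Nash games.

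## I. Introduction

Many equilibrium problems under uncertainty reduce to the inclusion
$$\text{find }x^\star\in\mathbb R^n\text{ such that }0\in\mathcal A(x^\star)+\mathcal B(x^\star),$$
where $\mathcal B$ is an expectation known only through samples. The data-driven FB scheme of Fabiani and Franci [1] replaces $\mathcal B$ by its average over one finite dataset. Under strong monotonicity, its stability bound is independent of the iteration count, because an average of contractions is a contraction.

In a Nash game, the main application of [1], this argument needs all players to use the same samples. Local datasets are mentioned there as a possible generalization. The empirical operator is then assembled from blocks of different averages, and it need not give a contraction. We ask what accuracy remains achievable, as a function of who holds which sample.

### A. Finite-sample certificates and related work

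The certificates in [1] rest on algorithmic stability [2], [3]. Martin, Fabiani and Belgioioso [4] showed that they need not vanish as $s\to\infty$, and obtained consistent ones through martingale inequalities. Stability was treated by dissipativity in [5], and fast rates for strongly monotone variational inequalities appear in [6]. These works use a common dataset. Agent-specific data occur in distributionally robust games [7], where guarantees come from Wasserstein concentration. Our upper bound combines the usual stability recursion with moment inequalities from [8], [9].

The closest lower bound is that of Amir, Carmon, Koren and Livni [10], whose full-batch oracle model we adopt. They show that full-batch methods need many iterations to generalize on nonsmooth convex problems. In their setting, enough iterations recover the rate $s^{-1/2}$. In ours the operators are Lipschitz and strongly monotone, yet further iterations do not help.

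We borrow three devices: nearly orthogonal vectors indexed by datasets [11], writing the dataset into the iterate and decoding it [12], [13], and hiding a chain by random rotations [14], [15]. The new mechanism is that local averaging amplifies the stored dataset by exactly $\Gamma$ per step, relative to the true signal.

### B. Summary of contribution

(i) We identify the gain $\Gamma$ of a sharing pattern and derive a distribution-free certificate (Theorem III.2).

(ii) For $\tau\Gamma\ne1$, we show that the worst-case error after $K$ iterations has order $\tau^K+s^{-1/2}+\min\{1,(\tau\Gamma)^K/s\}$ (Theorem III.4).

(iii) As our main result, we find the optimal rate over all full-batch methods, for every sharing pattern and with no logarithmic gap (Theorem III.6). Three regimes emerge:

| Sharing pattern | Worst-case error of FB as $K\to\infty$ | Optimal rate |
|---|---|---|
| $\Gamma<1/\tau$ | $s^{-1/2}$ | $s^{-1/2}$ |
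| $1/\tau<\Gamma\le1/\tau^2$ | constant | $s^{-1/2}$ |
| $\Gamma>1/\tau^2$ | constant | $s^{-\ln(1/\tau)/\ln\Gamma}$ |

(iv) For strongly monotone games with $\Gamma\ge\sqrt2$, we show that full-batch sample complexity is exponential in the condition number (Theorem IV.2). We also find how many agents must hold each sample for early stopping to be unnecessary (Theorem IV.3).

### C. Paper organization and notation

Section II sets up the problem, §III proves the general bounds, §IV treats games, and §V evaluates the rates on an example.

Write $\mathcal I=\{1,\dots,N\}$ and $[t]_+=\max\{t,0\}$. For $w\in\mathbb R^N$ and $H\subseteq\mathcal I$, the vector $w_H$ agrees with $w$ on $H$ and vanishes elsewhere. We set $w\otimes v=(w_1v,\dots,w_Nv)$, whose $i$-th component belongs to agent $i$.

The resolvent $\mathrm J_{\gamma\mathcal A}=(\mathrm{Id}+\gamma\mathcal A)^{-1}$ of a maximally monotone operator is nonexpansive. We also use Kirszbraun's theorem: a nonexpansive map from a subset of a Euclidean space into a Euclidean space extends nonexpansively to the whole space [16].

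## II. Mathematical background

### A. Problem statement

Agent $i$ owns the $i$-th block of $\mathbb R^n=\mathbb R^{n_1}\times\dots\times\mathbb R^{n_N}$. A *pool* $\xi^{(1)},\dots,\xi^{(S)}$ is drawn i.i.d. from an unknown distribution. Agent $i$ holds the samples indexed by a fixed set $I_i$, where $|I_i|=s\ge2$ and $\bigcup_iI_i=\{1,\dots,S\}$.

Let $H_j=\{i:j\in I_i\}$ be the holders of sample $j$, and let $\Pi_j$ be the orthogonal projector onto their blocks. Then $S\le Ns$ and $\sum_j\Pi_j=s\,\mathrm{Id}$. For any family of maps $G_\xi$ whose values are split among the agents, we write
$$G=\mathbb E[G_\xi],\qquad \hat G=\frac1s\sum_{j=1}^S\Pi_jG_{\xi^{(j)}}.$$
Given a Borel oracle $\mathcal O(x,\xi)$, define $\mathcal B$ and $\hat{\mathcal B}$ in this way from the maps $\mathcal O(\cdot,\xi)$. Thus block $i$ of $\hat{\mathcal B}$ is the average over agent $i$'s dataset. Put $T_\xi=\mathrm{Id}-\gamma\mathcal O(\cdot,\xi)$.

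> **Algorithm 1: FB with local datasets**
>
> **Initialization:** $\gamma>0$, $x^0\in\operatorname{dom}\mathcal A$.
>
> **Iteration $k\ge0$:** $\ x^{k+1}=\mathrm J_{\gamma\mathcal A}\big(x^k-\gamma\hat{\mathcal B}(x^k)\big)=\mathrm J_{\gamma\mathcal A}\big(\hat T(x^k)\big)$.

**Standing Assumption II.1.** The operator $\mathcal A$ is maximally monotone. Every $T_\xi$ is $\tau$-Lipschitz, with $\tau\in(0,1)$. For all $\xi$ and $x\in\operatorname{dom}\mathcal A$, $\|\mathcal O(x,\xi)-\mathcal B(x)\|\le\sigma$. □

If $\mathcal O(\cdot,\xi)$ is $\mu$-strongly monotone and $\kappa$-Lipschitz and $\gamma<2\mu/\kappa^2$, as in [1], one can take $\tau^2=1-\gamma(2\mu-\gamma\kappa^2)$. As in [4], we bound the noise rather than the oracle. The zero $x^\star$ is the unique fixed point of $\mathrm J_{\gamma\mathcal A}\circ T$.

For worst-case statements, we fix the sharing pattern and let $\mathcal P_\tau$ be the class of all such problems, in any dimension, normalized by $\gamma=\sigma=1$, $x^0=0$ and $\|x^\star\|\le1$.

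Any family of $\tau$-Lipschitz self-maps with $\|G_\xi\|\le C$ everywhere yields a member of $\mathcal P_\tau$: take $\mathcal A=0$ and $T_\xi(x)=G_\xi(2Cx)/(2C)$. We call this *rescaling*. It divides all distances by $2C$.

**Definition II.2 (Full-batch method).** A full-batch method with budget $M$ knows $\mathcal A$, the problem constants, the block sizes and the sharing pattern. It evaluates $\hat{\mathcal B}$ at $M$ points, chosen adaptively and possibly at random, and returns a point $\hat x$. □

No restriction is placed on computation or on the exchange of these evaluations. The definition covers FB with arbitrary step sizes, extragradient, momentum and noise injection.

**Definition II.3 (Gain).** The gain of the sharing pattern is
$$\Gamma=\max_{d\in\mathbb R^N,\ \|d\|=1}\ \frac1s\sum_{j=1}^S\|d_{H_j}\|.\qquad\square$$

This is a concave program in $(d_i^2)_i$. Since $\sum_j\|d_{H_j}\|^2=s$, we have $1\le\Gamma\le\sqrt{S/s}\le\sqrt N$. In the following two cases a constant $d$ is optimal.

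- If each sample has exactly $m$ holders, then $\Gamma=\sqrt{N/m}$.
- If a fraction $\rho$ of each dataset is private and the rest is common to all, then $\Gamma=1+\rho(\sqrt N-1)$.

From now on $d$ is a fixed maximizer. Set $h_H=d_H/\|d_H\|$, with $h_H=0$ if $d_H=0$.

**Lemma II.4.** For all block vectors $v_1,\dots,v_S$,
$$\Big\|\frac1s\sum_j\Pi_jv_j\Big\|\le\Gamma\max_j\|v_j\|.\qquad\text{Moreover,}\quad\frac1s\sum_jh_{H_j}=\Gamma d.\tag{1}$$

*Proof.* For a unit block vector $u$, let $w_i=\|u_i\|$. Then $\langle u,\Pi_jv_j\rangle\le\|w_{H_j}\|\|v_j\|$, and summing gives the inequality. Applied to scalar blocks, it shows that $\frac1s\sum_jh_{H_j}$ has norm at most $\Gamma$. This vector has inner product $\Gamma$ with $d$, so it equals $\Gamma d$. ∎

### B. Preliminaries on stability and concentration

**Lemma II.5** ([9], Theorem 1 and its corollary for uniform sensitivities). Let $g_1,\dots,g_S$ be measurable Hilbert-valued functions of independent variables $\xi^{(1)},\dots,\xi^{(S)}$, and let $\mathbb E_j$ integrate over $\xi^{(j)}$. Suppose that $\mathbb E_jg_j=0$, that $\|g_j\|\le a$, and that changing any $\xi^{(l)}$ with $l\ne j$ moves $g_j$ by at most $b$. Then, for $p\ge2$,
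$$\Big\|\sum_jg_j\Big\|_{L_p}\le2a\sqrt{pS}+15pSb.\qquad\square$$

Our rates in expectation need only $p=2$, which is elementary (cf. [8]). Indeed, for $j\ne l$,
$$\mathbb E\langle g_j,g_l\rangle=\mathbb E\langle g_j-\mathbb E_lg_j,\ g_l-\mathbb E_jg_l\rangle\le b^2,$$
so $\mathbb E\|\sum_jg_j\|^2\le Sa^2+S^2b^2$.

## III. Generalization bounds for FB with local datasets

### A. Stability bounds governed by the gain

Let $\Lambda=\tau\Gamma$ and $\beta_K=\frac{2\gamma\sigma}{s}\sum_{k=0}^{K-1}\Lambda^k$.

**Lemma III.1.** Replacing one sample of the pool moves $x^K$ by at most $\beta_K$. □

*Proof.* By (1), $\hat T$ is $\Lambda$-Lipschitz. The replacement changes $\hat T$ by at most $2\gamma\sigma/s$ on $\operatorname{dom}\mathcal A$, which contains all iterates. The two trajectories therefore satisfy $\|x^{k+1}-\tilde x^{k+1}\|\le\Lambda\|x^k-\tilde x^k\|+2\gamma\sigma/s$. ∎

**Theorem III.2.** For $p\ge2$, let
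$$\varepsilon_K(p)=\frac{4\gamma\sigma\sqrt{pN/s}+61pN\beta_K}{1-\tau}.$$
Then $\|x^K-x^\star\|\le\tau^K\|x^0-x^\star\|+Y_K$, where $\|Y_K\|_{L_p}\le\varepsilon_K(p)$ and $0\le Y_K\le\Gamma\gamma\sigma/(1-\tau)$. In particular, for $\delta\in(0,e^{-2}]$, we have $Y_K\le e\,\varepsilon_K(\ln(1/\delta))$ with probability at least $1-\delta$. □

*Proof.* Since $\|x^{k+1}-x^\star\|\le\tau\|x^k-x^\star\|+\|(\hat T-T)(x^k)\|$, we may take
$$Y_K=\sum_{k<K}\tau^{K-1-k}\|(\hat T-T)(x^k)\|.$$
The deterministic bound on $Y_K$ follows from (1).

Fix $k<K$ and write $(\hat T-T)(x^k)=\frac1s\sum_jv_j$, where $v_j=\Pi_j(T_{\xi^{(j)}}-T)(x^k)$. Let $\tilde x^k$ be computed with $\xi^{(j)}$ replaced by a fixed value. Then $\mathbb E_j[(T_{\xi^{(j)}}-T)(\tilde x^k)]=0$. Since $T_\xi-T$ is $2$-Lipschitz, Lemma III.1 gives $\|\mathbb E_jv_j\|\le2\beta_K$.

For the same reason, $g_j=v_j-\mathbb E_jv_j$ satisfies Lemma II.5 with $a=2\gamma\sigma$ and $b=4\beta_K$. Using $S\le Ns$,
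$$\|(\hat T-T)(x^k)\|_{L_p}\le4\gamma\sigma\sqrt{pN/s}+(60p+2)N\beta_K.$$
Sum over $k$. The tail bound is Markov's inequality with $p=\ln(1/\delta)$. ∎

### B. Insufficient sharing yields exponential overfitting

Both lower bounds use one construction, a chain of depth $\ell\ge1$. It records the pool, turns the record into a direction of length about $1/s$, and amplifies that direction. A final gate closes once this direction outweighs the true signal.

*Samples.* Let $L=8S^2$, and let $\xi$ be uniform on $\{\pm e_1,\dots,\pm e_L\}\subset\mathbb R^L$. Call a pool *regular* if its samples are pairwise orthogonal. This has probability at least $1-\binom S2/L\ge15/16$.

The *signature* of a regular pool is $c=(c_i)_{i\in\mathcal I}$, where $c_i=\sum_{j\in I_i}\xi^{(j)}$. Let $\mathcal C$ be the set of signatures, so $|\mathcal C|\le(2L)^S$. Each signature lies in $\{0,\pm1\}^{NL}$ and has exactly $Ns$ nonzero entries. Define $H(c,\xi)=\{i:\langle c_i,\xi\rangle=1\}$. For a regular pool with signature $c$,
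$$H(c,\xi^{(j)})=H_j.\tag{2}$$

*Directions.* Put $\epsilon=1/(2\ell)$, $\lambda=1-\epsilon$ and $q=1+\lceil16\ell^2S\ln(2L)\rceil$. Choose unit vectors $f_0$ and $(f_c)_{c\in\mathcal C}$ in $\mathbb R^q$ with $f_c\perp f_0$ and $|\langle f_c,f_{c'}\rangle|\le\epsilon$ for $c\ne c'$. Normalized random sign vectors in $f_0^\perp$ achieve this with positive probability, by Hoeffding's inequality and a union bound.

*Decoder.* For $z_0=((t_i,u_i))_i\in(\mathbb R\times\mathbb R^L)^N$, let $\underline t=[\min_it_i]_+$. With $\iota$ ranging over the $NL$ coordinates of $u=(u_i)_i$, set
$$\varphi_c(z_0)=\frac12\min\Big\{\frac{\underline t}{s},\ \Big[\min_{c_\iota\ne0}c_\iota u_\iota-\max_{c_\iota=0}|u_\iota|\Big]_+\Big\},\qquad D(z_0)=\underline t\,f_0+\sum_{c\in\mathcal C}\varphi_c(z_0)f_c.$$
Each $\varphi_c$ is $1$-Lipschitz. At most one of them is positive at any point, since positivity identifies $c$ as the signed support of the $Ns$ entries of $u$ of largest modulus.

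If $\varphi_c(z_0)>0$ and $\varphi_{c'}(z_0')>0$ with $c\neq c'$, both functions vanish at some point of the segment $[z_0,z_0']$. Hence $\varphi_c(z_0)+\varphi_{c'}(z_0')\le\|z_0-z_0'\|$. The sum in $D$ is therefore $1$-Lipschitz, and $D$ is $2$-Lipschitz. For all $t\in\mathbb R^N$ and $c\in\mathcal C$,
$$D\big((t_i(1,0))_i\big)=\underline t\,f_0,\qquad D\big((t_i(1,c_i/s))_i\big)=\underline t\Big(f_0+\frac{f_c}{2s}\Big).\tag{3}$$

*Amplifier.* For $a,b\in\mathbb R$ and $c\in\mathcal C$, define
$$\Phi_\xi(af_0+bf_c)=\lambda\big(a\,d\otimes f_0+b\,h_{H(c,\xi)}\otimes f_c\big).$$
For $c\ne c'$ and $\|h\|,\|h'\|\le1$, we have
$$\|b\,h\otimes f_c-b'h'\otimes f_{c'}\|^2\le(1+\epsilon)(b^2+b'^2)\le\frac{1+\epsilon}{1-\epsilon}\|bf_c-b'f_{c'}\|^2.$$
Since $\lambda^2(1+\epsilon)\le1-\epsilon$, the map $\Phi_\xi$ is nonexpansive; the case $c=c'$ is immediate. Extend it to $\mathbb R^q$ by Kirszbraun's theorem.

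Let $\pi(y_1,\dots,y_N)=\sum_id_iy_i$ and $\Psi_\xi=\Phi_\xi\circ\pi$. This is a nonexpansive self-map of $(\mathbb R^q)^N$. For $w\in\mathbb R^N$, $\theta\in\mathbb R$ and a regular pool with signature $c$, (1) and (2) give
$$\Psi_\xi(d\otimes f_0)=\lambda\,d\otimes f_0,\qquad\hat\Psi\big(w\otimes(f_0+\theta f_c)\big)=\lambda\langle w,d\rangle\,d\otimes(f_0+\Gamma\theta f_c).\tag{4}$$

*Chain.* The variable is $z=(z_0,\dots,z_{\ell+1})$, with $z_0$ as above, $z_1,\dots,z_\ell\in(\mathbb R^q)^N$ and $z_{\ell+1}\in\mathbb R^N$. Agent $i$ owns the $i$-th factor of each level. With the $2$-Lipschitz gate $\chi(y)=[\langle y,f_0\rangle-\|y-\langle y,f_0\rangle f_0\|]_+$, set
$$\begin{aligned}
G_\xi(z)_0&=\mathbf 1\otimes(1,\xi),&G_\xi(z)_{k+1}&=\tau\Psi_\xi(z_k)\quad(1\le k<\ell),\\
G_\xi(z)_1&=\tfrac\tau2\,d\otimes D(z_0),&G_\xi(z)_{\ell+1}&=\tfrac\tau2\,\chi(\pi z_\ell)\,d.
\end{aligned}\tag{5}$$
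For $1\le k\le\ell$, let $a_k=\tau^k\lambda^{k-1}/2\in[\tau^k/4,\tau^k/2]$ and $\theta_k=\Gamma^{k-1}/(2s)$.

**Lemma III.3.** Each $G_\xi$ is $\tau$-Lipschitz, ignores $z_{\ell+1}$, and satisfies $\|G_\xi(0)\|=\sqrt{2N}$. Moreover:

(i) The fixed point of $G$ is given by $z^\star_0=\mathbf 1\otimes(1,0)$, $z_k^\star=a_k\,d\otimes f_0$ for $1\le k\le\ell$, and $z^\star_{\ell+1}=\frac\tau2a_\ell d$.

(ii) For a regular pool with signature $c$, put $\hat z_0=((1,c_i/s))_i$ and $\hat z_k=a_k\,d\otimes(f_0+\theta_kf_c)$. After $K$ iterations of $\hat G$ from $0$, level $k\le\ell$ equals $\hat z_k$ if $k<K$, and $0$ otherwise.

(iii) If also $\theta_\ell\ge1$, then $\hat G$ maps into itself the subspace
$$U_c=\prod_{i\in\mathcal I}\mathbb R(1,c_i/s)\ \times\ \prod_{k=1}^{\ell}\big(\mathbb R(f_0+\theta_kf_c)\big)^N\ \times\ \{0\}.\qquad\square$$

*Proof.* Output level $0$ is constant in $z$, and output level $k+1$ is a $\tau$-Lipschitz function of input level $k$ alone. Summing squares gives the Lipschitz bound.

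Items (i) and (ii) follow level by level from $\mathbb E\xi=0$, (3) and (4). The same identities give (iii) on levels $0,\dots,\ell$. On the last level, $\chi(b(f_0+\theta_\ell f_c))=[b-\theta_\ell|b|]_+=0$ for every real $b$. ∎

**Theorem III.4.** Let $\tau\Gamma\ne1$. For all $K\ge1$, up to factors depending only on $(\tau,N,\Gamma)$,
$$\sup_{\mathcal P_\tau}\ \mathbb E\|x^K-x^\star\|\ \asymp\ \tau^K+\frac1{\sqrt s}+\min\Big\{1,\frac{(\tau\Gamma)^K}{s}\Big\}.\qquad\square$$

*Proof.* The upper bound follows from Theorem III.2, since $\beta_K\le2\max\{1,\Lambda^K\}/(s|\Lambda-1|)$.

For the lower bound, it suffices to attain each term separately. Take $\mathcal A=0$ and a unit vector $v$ in the first block. The noiseless map $T_\xi(x)=\tau x+(1-\tau)v$ gives error $\tau^K$. The map $T_\xi\equiv\xi v$, with $\xi$ a uniform sign, gives expected error of order $s^{-1/2}$. If $\Lambda<1$ or $K=1$, these terms dominate the third up to constants.

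Otherwise, use (5) with $\ell=\min\{K-1,\lceil\ln(2s)/\ln\Lambda\rceil\}$. Then $\Lambda^{\ell-1}\le2s$, so $a_k\theta_k\le\Lambda^{k-\ell+1}/2$. Hence $\sum_{k\le\ell}\|\hat z_k\|^2$ is bounded in terms of $(\tau,N,\Gamma)$.

Precompose $G_\xi$ with the projection of each level $k\le\ell$ onto the ball of radius $\|\hat z_k\|$. This radius does not depend on $c$ and is at least $\|z_k^\star\|$. The maps become uniformly bounded, while $z^\star$ and the iterates on regular pools are unchanged. On such pools, level $\ell$ alone contributes the error
$$a_\ell\theta_\ell\ge\frac{\Lambda^\ell}{8\Gamma s}\ge\frac1{8\Gamma}\min\Big\{2,\frac{\Lambda^{K-1}}s\Big\}.$$
Rescaling concludes the proof. ∎

### C. Early stopping is optimal among all full-batch methods

By Lemma III.3(iii), a method that stays in the span of its past answers never reaches the last level. To handle arbitrary methods, we make the chain insensitive to small departures from $U_c$ and then rotate it at random.

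**Lemma III.5.** Let $\mathcal L$ be a finite family of lines through the origin of a Euclidean space, with pairwise angles of sine at least $\omega>0$. Let $r\in(0,1)$, $\eta=r^2\omega/2$ and $\operatorname{shr}(y)=y-\operatorname{proj}_{\{\|\cdot\|\le r\}}(y)$. There is a nonexpansive map $R$ such that
$$R(y)=(1-r)\operatorname{shr}(\operatorname{proj}_Ey)\quad\text{whenever }E\in\mathcal L\text{ and }\operatorname{dist}(y,E)\le\eta.\qquad\square$$

*Proof.* Take two such pairs $(y,E)$ and $(y',E')$, with projections $\bar y$ and $\bar y'$. We claim that the prescribed values differ by at most $\|y-y'\|$. If $E=E'$, this holds because $\operatorname{shr}$ is nonexpansive. If $\|\bar y\|,\|\bar y'\|\le r$, both values vanish. In the remaining case $\|\bar y-\bar y'\|\ge r\omega$, so
$$\|y-y'\|\ge\|\bar y-\bar y'\|-2\eta\ge(1-r)\|\bar y-\bar y'\|.$$
This proves the claim, and taking $y=y'$ shows that $R$ is well defined. Extend it by Kirszbraun's theorem. ∎

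Let $\bar\Gamma=\max\{\Gamma,\tau^{-2}\}$, and define
$$\alpha=\frac{\ln(1/\tau)}{\ln\bar\Gamma},\qquad K^\star=\Big\lceil\frac{\ln s}{\ln\bar\Gamma}\Big\rceil.$$

**Theorem III.6.** There are $c_0,C_0>0$, depending only on $(\tau,N)$, such that the following hold for every $s\ge2$ and every sharing pattern.

(i) On every problem in $\mathcal P_\tau$, Algorithm 1 satisfies $\mathbb E\|x^{K^\star}-x^\star\|\le C_0s^{-\alpha}$. For $\delta\in(0,e^{-2}]$, it satisfies $\|x^{K^\star}-x^\star\|\le C_0s^{-\alpha}\ln(1/\delta)$ with probability at least $1-\delta$.

(ii) For every $M$ and every full-batch method with budget $M$, there is a problem in $\mathcal P_\tau$, with $\mathcal A=0$ and $n\le C_0s^7\ln(M+2)$, on which $\|\hat x-x^\star\|\ge c_0s^{-\alpha}$ with probability at least $1/4$. □

*Proof.* (i) We have $\tau^{K^\star}\le s^{-\alpha}$ and $\alpha\le1/2$. Since $\tau\bar\Gamma\ge1/\tau$,
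$$\sum_{k<K^\star}\Lambda^k\le\frac{(\tau\bar\Gamma)^{K^\star-1}}{1-\tau}\le\frac{s^{1-\alpha}}{1-\tau}.$$
Now apply Theorem III.2.

(ii) If $\Gamma\le\tau^{-2}$, then $\alpha=1/2$ and the usual two-point argument applies. Take $T_\xi\equiv\xi v$, with $v$ a unit vector in the first block. Let $\xi\in\{\pm1/2\}$ have mean $\pm\vartheta$, where $\vartheta=1/(8\sqrt s)$. The two laws of the first agent's dataset have Kullback–Leibler divergence at most $16s\vartheta^2=1/4$. By Pinsker's inequality, their total variation distance is below $1/2$. The two solutions are $2\vartheta$ apart, so under one of the laws the error is at least $\vartheta$ with probability at least $1/4$.

Now let $\Gamma>\tau^{-2}$. Use (5) with $\ell=1+\lceil\ln(2s)/\ln\Gamma\rceil$. Then $1\le\theta_\ell\le\Gamma$, and
$$\Delta:=\|z^\star_{\ell+1}\|\ge\tau^{\ell+1}/8\ge\tau^3s^{-\alpha}/12.\tag{6}$$

*Step 1: flattening near $U_c$.* Call each (agent, level) pair $\nu$ a *slot*. There are $V=N(\ell+2)$ slots, and $U_c=\prod_\nu U_{c,\nu}$.

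For a slot of level at most $\ell$, let $\mathcal L_\nu$ consist of all lines $U_{c,\nu}$, $c\in\mathcal C$, together with $\mathbb R(1,0)$ at level $0$ or $\mathbb Rf_0$ at the other levels. Treating $f_0$ as the first coordinate, each line is spanned by a vector $(1,v)$ with $\|v\|\le\sqrt N$. Distinct lines have $\|v-v'\|\ge1/(2s)$. The sine of their angle is therefore at least
$$\frac{\|v-v'\|}{\sqrt{(1+\|v\|^2)(1+\|v'\|^2)}}\ge\omega:=\frac1{4Ns}.$$

Apply Lemma III.5 in each of these slots with $r=(1-\tau)\Delta/(8\sqrt V)$. Let $R$ be the product of the resulting maps, acting as the identity on the last level. Then $R$ is nonexpansive and $R(0)=0$. Below the last level, each $z^\star_\nu$ has norm at most $1$ and lies on a line of $\mathcal L_\nu$. Hence
$$\|R(z^\star)-z^\star\|\le2r\sqrt V=(1-\tau)\Delta/4.\tag{7}$$

*Step 2: random rotation.* Let $q_0=\max\{q,L+1\}$ and
$$n_0=1+\big\lceil2q_0\eta^{-2}\ln\big(32(M+1)Vq_0\big)\big\rceil.$$
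Embed each slot into its own copy of $\mathbb R^{n_0}$ by a uniformly random linear isometry $Q_\nu$. These isometries are independent of each other and of the pool. Let $Q=\operatorname{diag}(Q_\nu)$, and let $\mathcal X$ be the product of the centered balls of radii $\|z^\star_\nu\|$ in these copies. The set $\mathcal X$ contains $Qz^\star$ and does not depend on $Q$. Define
$$T^Q_\xi(x)=Q\,G_\xi\big(R(Q^\top\operatorname{proj}_{\mathcal X}x)\big).$$
These maps are $\tau$-Lipschitz. They are bounded by $\sqrt{2N}+\|z^\star\|$, hence by a constant depending only on $(\tau,N)$. Rescaling thus costs only such a constant, and we work with $T^Q_\xi$ directly. By (7), the fixed point $x^\star$ of $T^Q$ satisfies
$$\|x^\star-Qz^\star\|\le\frac{\|T^Q(Qz^\star)-Qz^\star\|}{1-\tau}\le\frac\Delta4.\tag{8}$$

*Step 3: the method sees only $U_c$.* Fix a regular pool with signature $c$, and let $P$ be the orthogonal projector onto $U_c$. Call $x$ *blind* if $y=Q^\top\operatorname{proj}_{\mathcal X}x$ satisfies $\operatorname{dist}(y_\nu,U_{c,\nu})\le\eta$ in every slot.

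At a blind point, $R(y)$ and $R(Py)\in U_c$ agree on levels $0,\dots,\ell$. Since $Q$ respects the agents' blocks, Lemma III.3(iii) gives
$$\hat T^Q(x)=QP\,\hat G\big(R((QP)^\top\operatorname{proj}_{\mathcal X}x)\big).\tag{9}$$
The right-hand side depends on $Q$ only through $QP$.

Simulate the method, using the right-hand side of (9) in place of $\hat T^Q$ at every query. The $M$ simulated queries and the simulated output are functions of the pool, the method's random seed and $QP$. Condition on these three objects. For each unit $u\perp U_{c,\nu}$, the vector $Q_\nu u$ is then uniform on the unit sphere of a subspace of dimension at least $n_0-1$. For fixed $\|v\|\le1$, the spherical cap bound [17] gives
$$\mathbb P\big\{|\langle Q_\nu u,v\rangle|>\eta/\sqrt{q_0}\big\}\le2e^{-(n_0-1)\eta^2/(2q_0)}.$$

Every slot of a point in $\mathcal X$ has norm at most $1$. Take a union bound over the $M+1$ points, the $V$ slots, and an orthonormal basis of each $U_{c,\nu}^\perp$, which has at most $q_0$ elements. With probability at least $15/16$, all simulated points are blind. In that event, (9) and induction show that the true run equals the simulated one.

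*Step 4: conclusion.* If $\hat x$ is blind, the last level of $Q^\top\operatorname{proj}_{\mathcal X}\hat x$ has norm at most $\eta\sqrt N\le\Delta/4$. Thus
$$\|\hat x-Qz^\star\|\ge\|Q^\top\operatorname{proj}_{\mathcal X}\hat x-z^\star\|\ge3\Delta/4,$$
and (8) gives $\|\hat x-x^\star\|\ge\Delta/2$. This happens with probability at least $7/8$ over $Q$, the pool and the seed. By averaging, the same holds for some fixed $Q$, and (6) gives the claimed error.

Finally, $V=O(\ln s)$, $q_0=O(s^2)$ and $\eta^{-1}=O(s^2\ln s)$. Hence $n=Vn_0=O(s^7\ln(M+2))$. ∎

### D. Discussion of the results

- *Residual certificates.* The same rates hold for the radius $\operatorname{dist}(0,(\mathcal A+\mathcal B)(x))$ certified in [1]. By strong monotonicity, it is at least $(1-\tau)\|x-x^\star\|/\gamma$. At $x^K$ it is at most $\|\hat T(x^{K-1})-T(x^K)\|/\gamma$, which Theorem III.2 and its proof control.
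- *Concentration matters.* Bounded-difference arguments of the kind used in [1], [4] pay $\sqrt s\,\beta_K$ in place of $\beta_K$. For $\Gamma>\tau^{-2}$, they would certify only half the optimal exponent.
- *Scope.* The lower bounds are high-dimensional and concern access through $\hat{\mathcal B}$. Schemes that spend fresh samples at each step retain the rate $s^{-1/2}$ [18]. Additive noise, as in the charging example of [1], is also harmless, since $\hat T$ then remains a $\tau$-contraction.

## IV. Finite-sample limits for equilibrium seeking in stochastic Nash games

### A. A stochastic Nash game with local datasets

Agent $i$ minimizes $\mathbb E[J_i(x_i,x_{-i},\xi)]$ over a compact convex set $\Omega_i$, with $J_i$ convex and differentiable in $x_i$. Take $\mathcal A$ to be the normal cone of $\Omega=\prod_i\Omega_i$, and $\mathcal O$ to be the pseudogradient $F=(\nabla_{x_i}J_i)_i$. Then $x^\star$ is the stochastic Nash equilibrium, and Algorithm 1 is the proximal gradient scheme of [1] run on local datasets.

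**Lemma IV.1.** The lower bounds of Theorems III.4 and III.6 hold for games with $2N$ agents, two for each dataset $I_i$. This duplication leaves $\Gamma$ unchanged. □

*Proof.* Split agent $i$ into one agent for its even levels and one for its odd levels. In Definition II.3, only the norm of their two entries of $d$ matters, so $\Gamma$ is unchanged.

In both chain instances, output level $0$ is constant in $x$ and every other output level depends only on the preceding one. Hence the block $T_{\xi,a}$ of a new agent $a$ does not depend on $x_a$. The costs $J_a=\frac12\|x_a-T_{\xi,a}(x_{-a})\|^2$ have pseudogradient $\mathrm{Id}-T_\xi$. After rescaling, $\|T_\xi\|\le1/2$, so constraining each agent to its unit ball changes neither $x^\star$ nor the FB iterates. The remaining instances in those proofs are gradients of separable quadratics, with solutions and iterates in the unit ball. ∎

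### B. Certificates in terms of the condition number

**Theorem IV.2.** Let $\kappa\ge2\mu>0$ and $\Gamma\ge\sqrt2$. Consider games with two agents per dataset in which $F(\cdot,\xi)$ is $\mu$-strongly monotone and $\kappa$-Lipschitz, $\|F(\cdot,\xi)-\mathcal B\|\le\kappa$ on $\mathbb R^n$, and $\|x^\star\|\le1$. Let $\mathcal E(s)$ be the infimum, over full-batch methods of any finite budget, of the worst-case expected error. Up to factors depending on $(\mu,\kappa,N)$,
$$s^{-3\mu/(\kappa\ln\Gamma)}\ \lesssim\ \mathcal E(s)\ \lesssim\ s^{-\mu/(64\kappa\ln\Gamma)}.\qquad\square$$

With disjoint datasets, accuracy $\varepsilon$ therefore takes $(1/\varepsilon)^{\Theta((\kappa/\mu)\ln N)}$ samples, against order $\varepsilon^{-2}$ with a common dataset.

*Proof.* For the lower bound, use Lemma IV.1 with $\tau=(\kappa-\mu)/(\kappa+\mu)$ and multiply the costs by $(\kappa+\mu)/2$. The pseudogradient then satisfies the hypotheses, and $\ln(1/\tau)\le3\mu/\kappa$.

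For the upper bound, run Tseng's method [19] from $0$ with $\gamma=1/(2\kappa)$:
$$y=\mathrm J_{\gamma\mathcal A}(x-\gamma\hat{\mathcal B}x),\qquad x^+=y-\gamma(\hat{\mathcal B}y-\hat{\mathcal B}x).$$
With $\mathcal B$ in place of $\hat{\mathcal B}$, we have $x-x^+\in\gamma(\mathcal A+\mathcal B)(y)$ and $\|x^+-y\|\le\|x-y\|/2$. Strong monotonicity then gives
$$\|x^+-x^\star\|^2\le\|x-x^\star\|^2-\tfrac34\|x-y\|^2-\tfrac\mu\kappa\|y-x^\star\|^2\le\big(1-\tfrac\mu{2\kappa}\big)\|x-x^\star\|^2.$$

By (1), $\gamma\hat{\mathcal B}$ is $(\Gamma/2)$-Lipschitz. The empirical step thus has Lipschitz constant at most $(1+\Gamma/2)^2+\Gamma/2\le\Gamma^4$. At a deterministic point, $\mathbb E\|(\hat{\mathcal B}-\mathcal B)(x)\|^2\le\kappa^2/s$. Along the exact trajectory, the two steps therefore differ by $O(s^{-1/2})$ in expectation.

After $K$ steps, the expected error is $O(e^{-\mu K/(4\kappa)}+\Gamma^{4K}s^{-1/2})$. Take $K=\lfloor\ln s/(16\ln\Gamma)\rfloor$. ∎

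For patterns with equally many holders per sample, the threshold $\tau\Gamma=1$ is also exact in terms of $(\mu,\kappa)$.

**Theorem IV.3.** Let $\kappa>\mu>0$, and let every sample be held by exactly $m$ of the $N$ agents.

(i) If $m/N>1-\mu^2/\kappa^2$, then Algorithm 1 with $\gamma=\mu/\kappa^2$ satisfies $\mathbb E\|x^K-x^\star\|\le\tau^K\|x^0-x^\star\|+C\sigma/\sqrt s$ for all $K$, whenever $F(\cdot,\xi)$ is $\mu$-strongly monotone and $\kappa$-Lipschitz. Here $\tau^2=1-\mu^2/\kappa^2$ and $C=C(\mu,\kappa,m,N)$.

(ii) Otherwise, for every such pattern there is a quadratic $N$-agent game with these constants, with $\Omega_i$ contained in the unit ball and $\sigma=2\kappa\sqrt N$, for which the following holds with probability at least $15/16$. For all $\gamma>0$ and $x^0\in\Omega$, $\limsup_K\|x^K-x^\star\|\ge1/2$. □

*Proof.* (i) Since $\Gamma^2=N/m$, the hypothesis says $\Lambda<1$. Apply Theorem III.2.

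(ii) Put $\varsigma=\sqrt{\kappa^2-\mu^2}$ and $\zeta=\sqrt{(N-m)/m}$. The hypothesis is equivalent to $\varsigma\zeta\ge\mu$. For $|H|=m$, let
$$W_H=\frac{\mathbf 1_{\mathcal I\setminus H}\mathbf 1_H^\top-\mathbf 1_H\mathbf 1_{\mathcal I\setminus H}^\top}{\sqrt{m(N-m)}},$$
a skew-symmetric matrix of norm $1$. Set $W_H=0$ for other sets $H$.

Use the samples of §III-B, and let $\Omega_i=\{x_i\in\mathbb R_{\ge0}^{\mathcal C}:\|x_i\|\le1\}$. Write $x_{\cdot c}=(x_{ic})_i$ and $b=\mu/(2\sqrt{N|\mathcal C|})$. The costs
$$J_i=\sum_cx_{ic}\Big(\tfrac\mu2x_{ic}+\varsigma(W_{H(c,\xi)}x_{\cdot c})_i-b\Big)$$
give $F(x,\xi)_{\cdot c}=(\mu I+\varsigma W_{H(c,\xi)})x_{\cdot c}-b\mathbf 1$, which has the required constants. From $\langle\mathcal B(x^\star),x^\star\rangle\le0$ we obtain $\|x^\star\|\le1/2$.

For $|H|=m$, we have $\mathbf 1_H^\top W_H=-\mathbf 1_{\mathcal I\setminus H}^\top/\zeta$. Also, $\frac1s\sum_j\mathbf 1_{\mathcal I\setminus H_j}=\zeta^2\mathbf 1$. For a regular pool with signature $c$ and any $x\in\Omega$, (2) therefore gives
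$$\mathbf 1^\top\hat{\mathcal B}(x)_{\cdot c}=(\mu-\varsigma\zeta)\mathbf 1^\top x_{\cdot c}-Nb\le-Nb.$$
Whenever $\|x^{k+1}\|<1$, the projection only takes positive parts, so $\mathbf 1^\top x^{k+1}_{\cdot c}\ge\mathbf 1^\top x^k_{\cdot c}+\gamma Nb$. Since $\Omega$ is bounded, $\|x^k\|\ge1$ infinitely often. ∎

## V. An academic example

Take $N=20$, $\tau=0.9$ and $s=10^6$. Let a fraction $\rho$ of each dataset be private and the rest common. The table evaluates the formulas of §III; no simulation is involved.

| $\rho$ | 0 | 0.02 | 0.05 | 0.1 | 0.5 | 1 |
|---|---|---|---|---|---|---|
| $\Gamma$ | 1 | 1.07 | 1.17 | 1.35 | 2.74 | 4.47 |
| Early stopping needed | no | no | yes | yes | yes | yes |
| $\alpha$ | 0.5 | 0.5 | 0.5 | 0.35 | 0.10 | 0.07 |
| $K^\star$ | 66 | 66 | 66 | 47 | 14 | 10 |

Iteration-independent certificates are lost once about $3.2\%$ of each dataset is private. The rate $s^{-1/2}$ is lost at about $6.8\%$.

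## VI. Conclusion and outlook

With local datasets, each FB step shrinks the initial error by $\tau$ but can enlarge the influence of a single sample by $\tau\Gamma$. Balancing the two effects gives the rate $s^{-\alpha}$, and no full-batch method improves on it.

Three points remain open. Theorem III.4 excludes the critical case $\tau\Gamma=1$, although Theorem III.6 covers it. In terms of $(\mu,\kappa)$, the exponent is determined only up to an absolute factor. Finally, our lower bound allows exponentially many queries in polynomial dimension, but it does not cover an estimator that is given the entire function $\hat{\mathcal B}$.
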